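# A four-fifths law for the event rate of nonlinear integrate-and-fire oscillators with slow colored noise input

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the leading correction to the adiabatic event rate of integrate-and-fire oscillators driven by slow Ornstein–Uhlenbeck noise of nonvanishing variance. The drift is smooth and convex, with a nondegenerate minimum between reset and threshold, as in the exponential and quadratic models. We prove that the correction is proportional to $(\tau_m/\tau_s)^{4/5}$, up to smaller terms, where $\tau_m/\tau_s$ is the ratio of the membrane and noise timescales. The coefficient is explicit in terms of Brownian excursions and vanishes for at most one position of the reset. Apart from that exception, no expansion in integer powers of $\tau_m/\tau_s$ exists. For the quadratic model with infinite reset and threshold and no refractory period, the correction is at most linear.

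---

Neurons and many other excitable systems are driven by fluctuations that outlast their own relaxation time [1]. When the noise is very slow, one usually freezes it, computes the frequency of the deterministic oscillator, and averages over the frozen value [2]. This adiabatic rule fails near the onset of oscillation, where the period diverges. Its accuracy therefore depends on how much the neighborhood of the onset contributes to the mean event rate.

In this letter, we calculate that contribution for oscillators with a smooth spike onset. Van Vreeswijk and Farkhooi [3] derived a Fredholm equation for the leaky integrate-and-fire (LIF) oscillator and expanded its solution formally in integer powers of $\tau_m/\tau_s$. They concluded that the slow noise correction is linear, and they proposed extending their method to exponential and quadratic oscillators. We prove that the linear law does not extend to these models, and we find the law that replaces it. Technical estimates are proved in the Supplemental Material below.

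We measure time in units of $\tau_m$, set $\epsilon=\tau_m/\tau_s$, and keep the noise normalization of Ref. [3]:

$$\dot x=F(x)+\mu+\Sigma y,\qquad \dot y=-\epsilon y+\sqrt\epsilon\,\eta(t),\qquad \Sigma=\sigma\sqrt{1+\epsilon}.\tag{1}$$

Here $\eta$ is unit white noise, $\sigma>0$, and $y$ is stationary with density $P(y)=e^{-y^2}/\sqrt\pi$. An event occurs when $x$ reaches $x_{th}$. The voltage is then held at $x_r$ for a time $t_{\rm ref}\ge0$, while the noise continues to evolve. We assume:

**(H)** $F$ is convex and $C^4$ on $\mathbb R$. It has its minimum at $x_*\in(x_r,x_{th})$, with $F''(x_*)=2a>0$. Either endpoint may be infinite if $1/F$ is integrable there.

Let $N(t)$ count the events, starting from reset. The equilibrium rate $R_{\rm eq}$ is the long-time limit of $\mathbb EN(t)/t$. Our proof applies to every limit point of this ratio, so ergodicity need not be assumed.

For frozen noise, the oscillator fires when $y>y_c=-[\mu+F(x_*)]/\sigma$. The adiabatic rate is

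$$R_{s_0}=\int_{y_c}^\infty\frac{P(y)}{t_0(y)}\,dy,\qquad t_0(y)=t_{\rm ref}+\int_{x_r}^{x_{th}}\frac{dx}{F(x)+\mu+\sigma y}.\tag{2}$$

As shown below, $t_0(y)=\pi/\sqrt{a\sigma(y-y_c)}+t_*+o(1)$ near the onset, where

$$t_*=t_{\rm ref}+\lim_{d\downarrow0}\left[\left(\int_{x_r}^{x_*-d}+\int_{x_*+d}^{x_{th}}\right)\frac{dx}{F(x)-F(x_*)}-\frac2{ad}\right].\tag{3}$$

Let $\mathbf e$ be a standard Brownian excursion of duration one. Let $Z$ and $Z'$ be independent copies of $2^{-1/2}\int_0^1\!\int_0^1\min[\mathbf e(r),\mathbf e(r')]\,dr\,dr'$.

**Theorem.** *Assume (H), and let $\epsilon\to0$ with all other parameters fixed. Then*

$$R_{\rm eq}=R_{s_0}+\mathcal C\,t_*\,(a\sigma)^{3/5}P(y_c)\,\epsilon^{4/5}+o(\epsilon^{4/5}),\tag{4}$$

*with the universal constant*

$$\mathcal C=\frac{\Gamma(1/5)}{8\pi^2}\,\mathbb E\Big[\big(e^{i\pi/4}Z+e^{-i\pi/4}Z'\big)^{4/5}\Big]>0.\tag{5}$$

*For the ideal quadratic oscillator ($F=ax^2$, $x_{th}=-x_r=\infty$, $t_{\rm ref}=0$), one has $t_*=0$ and $R_{\rm eq}=R_{s_0}+O(\epsilon)$.*

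Since $t_*$ decreases strictly with $x_r$, it vanishes for at most one reset. For every other reset, any approximation $R_{s_0}+\epsilon R_{s_1}+\dots+\epsilon^nR_{s_n}$ has an error of exact order $\epsilon^{4/5}$, whatever its coefficients. The same holds for the mean time between events, $1/R_{\rm eq}$.

For the quadratic oscillator with finite endpoints, $t_*=t_{\rm ref}-1/(ax_{th})-1/(a|x_r|)$. For the exponential oscillator [4], $F=-x+\Delta e^{(x-x_*)/\Delta}$, the constant $t_*$ runs from $-\infty$ to $+\infty$ as the reset is lowered from $x_*$. The reset thus decides from which side the adiabatic rate is approached.

The exponent has a simple origin. The adiabatic rule fails in a layer of inputs of width $\epsilon^{2/5}$, where the frequency is of order $\epsilon^{1/5}$. This suggests a correction of order $\epsilon^{3/5}$. At that order, however, the noise only moves events between input levels. The time $t_*$ then acts as a dead time, which changes a local rate $q$ by $-t_*q^2$, and the integral of $q^2$ is not conserved. We now turn this picture into a proof.

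To *reduce the model to a phase equation*, replace $x$ by $a(x-x_*)$ and $F$ by $a[F-F(x_*)]$. Then $\dot x=F(x)+I$, with $F=x^2+\kappa x^3+O(x^4)$ and $I=a(\Sigma y-\sigma y_c)$. Set

$$\delta=(a^2\Sigma^2\epsilon)^{1/5},\qquad \ell=\log(1/\delta),\qquad u=I/\delta^2.$$

Constants $C,c>0$ are independent of small $\delta$, and $O(\delta^\infty)$ means smaller than every power of $\delta$.

Define $s=-\int_x^{x_{th}}dx'/F$ for $x>0$ and $s=t_{\rm ref}+\int_{x_r}^xdx'/F$ for $x_r\le x<0$. During the refractory period, let $s$ be the time since the event. Then $\dot s=1+Iw(s)$, where $w=1/F$, except that $w=0$ during the refractory period.

Integrating $1/F=x^{-2}-\kappa/x+O(1)$ gives $s=-1/x-\kappa\log|x|+c_\pm+O(x)$ as $s\to\pm\infty$. By Eq. (3), $c_+-c_-=t_*$. Inverting this relation, we obtain, for a constant $c_0$ and all $s$,

$$w(s)=s^2-t_*|s|-2\kappa s\log|s|+2c_0s+O\big(\log^2(2+|s|)\big).\tag{6}$$

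Introduce the phase by $\tan\theta=\delta(s+c_0-\kappa\ell)$, continued so that it gains $\pi$ per cycle. Modulo $\pi$, the point $x=0$ lies at $\theta=\pi/2$, and events occur at $\theta=O(\delta\ell)$. When $x<x_r$, we freeze $\theta$ at its value at $x_r$.

From now on we use $\delta t$ as the time variable. Unless the phase is frozen, Eq. (6) gives

$$\dot\theta=V_\delta\equiv\cos^2\theta+u\,[\sin^2\theta+\delta\,b_\delta(\theta)],\qquad du=\omega(u)\,dt+dB.\tag{7}$$

Here $B$ is standard Brownian motion, $\omega=O(\delta^2+\delta^4|u|)$ is affine, and the bracket is nonnegative. Uniformly in $\theta$,

$$b_\delta=b+O(\delta\ell^2),\qquad b=-t_*|\sin\theta\cos\theta|-2\kappa\sin\theta\cos\theta\,\log|\tan\theta|.\tag{8}$$

Every oscillator in our class is therefore a uniformly small perturbation of the theta model [5], $V_0=\cos^2\theta+u\sin^2\theta$.

The frozen frequency is $f_\delta(u)=(\int_0^\pi d\theta/V_\delta)^{-1}$ for $u>0$, and zero otherwise. In particular, $f_0=\sqrt{u_+}/\pi$. Taking $u=1$ and using $\int_0^\pi b\,d\theta=-t_*$ shows that the original period is $\pi/\sqrt I+t_*+o(1)$, as stated above. Consequently $(f_\delta-f_0)/\delta\to-t_*f_0^2$, uniformly for bounded $u$.

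To describe *the boundary layer*, choose a time $t_1\ge e^{1/\delta}$ at which the ratio defining $R_{\rm eq}$ is within $\epsilon$ of $R_{\rm eq}$. Let $p$ be the density of $I$. Let $\nu_\delta$ be the law of $(\theta\bmod\pi,u)$, averaged over $[1,t_1]$ and divided by $\delta^2p(0)$. Its $u$-marginal has density $p(\delta^2u)/p(0)\le Ce^{-c\delta^4u^2}$. The following facts are proved in Secs. S1–S4, respectively.

**(i)** At all times $t\ge1$, $\Pr(x<x_r,\ u\ge-2/\delta)=O(\delta^\infty)$. For $u\le-1$,
$$\Pr(x>0\mid u)\le C|u|e^{-c\sqrt A},\qquad A=\min(|u|,\delta^{-2}).$$

**(ii)** Exactly one nonnegative measure with Lebesgue $u$-marginal solves
$$\partial_\theta(V_0\rho)=\tfrac12\partial_u^2\rho.\tag{9}$$
It has a smooth density $\rho$, and $\nu_\delta\to\rho$ against continuous functions of compact support.

**(iii)** With $\mathcal M(z)=\mathbb Ee^{zZ}$, the event flux $q(u)=\rho(0,u)$ is
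$$q(u)=f_0(u)+\frac1\pi\,{\rm Im}\int_0^{i\infty}e^{u\tau}\,\frac{\mathcal M(\tau^{5/2})-1}{2\sqrt\pi\,\tau^{3/2}}\,d\tau.\tag{10}$$

**(iv)** Put $\tilde\rho(\theta,u)=\rho(-\theta,u)$ and $S=\int_0^\theta\tilde\rho\,d\theta'$. For $|\theta|\le\pi$, the functions $S,S_u,\tilde\rho,\tilde\rho_u$ grow at most polynomially in $u$. As $u\to-\infty$, they are $O(|u|^{-\infty})$, uniformly on the arc $-|u|^{-3/4}\le\theta\le\pi/2$. For $u,U\ge1$, the flux $J=V_0\rho$ obeys
$$|J-f_0|\le Cu^{-2},\qquad \int_U^{2U}\!\!\int_0^\pi\frac{J_u^2}{V_0}\,d\theta\,du\le CU^{-1/2}.\tag{11}$$

Equation (10) implies *two sum rules*. In the sector $\pi/5\le\arg\tau\le3\pi/5$ we have ${\rm Re}\,\tau^{5/2}\le0$. Hence $|\mathcal M|\le1$ and $\mathcal M-1=\tau^{5/2}\,\mathbb EZ+O(|\tau|^5)$ there. Rotate the contour to $\arg\tau=3\pi/5$ for $u>0$, and to $2\pi/5$ for $u<0$. The term containing $\mathbb EZ$ has a real integral, so
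$$q-f_0=O\big((1+|u|)^{-9/2}\big).$$

For $k>0$, the Fourier transform of $q-f_0$ is $[\mathcal M((ik)^{5/2})-1]/[2\sqrt\pi(ik)^{3/2}]$. It tends to zero with $k$, so

$$\int(q-f_0)\,du=0.\tag{12}$$

Next write $q^2-f_0^2=(q-f_0)^2+2f_0(q-f_0)$ and apply Plancherel's theorem. In the second term, replace $f_0$ by $f_0e^{-\gamma u}$, whose transform is $(\gamma+ik)^{-3/2}/(2\sqrt\pi)$, and let $\gamma\downarrow0$ by dominated convergence. This gives

$$\int(q^2-f_0^2)\,du=-\frac1{4\pi^2}\int_0^\infty\frac{1-|\mathcal M((ik)^{5/2})|^2}{k^3}\,dk=-\mathcal C.\tag{13}$$

The last step uses $\int_0^\infty k^{-3}(1-e^{-zk^{5/2}})\,dk=\frac12\Gamma(1/5)z^{4/5}$, with $z=e^{i\pi/4}Z+e^{-i\pi/4}Z'$. Since $Z>0$, we have $|\mathcal M((ik)^{5/2})|<1$, which proves that $\mathcal C>0$.

To obtain *the rate correction*, we count cycles with a test function. Let $\chi(u)$ be a smooth step, equal to zero for $u\le1$ and to one for $u\ge2$. Let $\Theta(\theta)$ be smooth and zero on $[-\pi/4,\pi/2]$, with $\Theta(\theta+\pi)=\Theta(\theta)+1$. Define

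$$\Phi_\delta=f_\delta\int_0^\theta\frac{d\theta'}{V_\delta},\qquad \Psi_\delta=\chi\Phi_\delta+(1-\chi)\Theta,$$

$$h=S-\Psi_0,\qquad H=\Psi_\delta+\chi(3+\delta u)\,h.$$

The difference $H-\theta/\pi$ is bounded and periodic. With $\mathcal L_\delta=V_\delta\partial_\theta+\frac12\partial_u^2$, Itô's formula gives

$$R_{\rm eq}-R_{s_0}=\delta^3p(0)\int\big(\mathcal L_\delta H-f_\delta+\omega H_u\big)\,d\nu_\delta+O(\epsilon).\tag{14}$$

The error includes the replacement of $\Sigma$ by $\sigma$ in the adiabatic rate, which is smooth in the noise variance. It also includes the frozen states, on which the term $V_\delta H_\theta$ should be omitted. On those states this term vanishes for $u\le-2/\delta$, and otherwise it contributes $O(\delta^\infty)$ by (i).

Integrating Eq. (9) in $\theta$ shows that $\mathcal L_0S=q$. Setting $e_\delta=\mathcal L_\delta\Psi_\delta-f_\delta$, we therefore have, for $u\ge-1/\delta$,

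$$\mathcal L_\delta H-f_\delta=(q-f_0)+\delta\,G_\delta,\qquad G_\delta=\frac{e_\delta-e_0}\delta+u\,b_\delta h_\theta.\tag{15}$$

By Eq. (12) and the bound $|p(\delta^2u)/p(0)-1|\le C\delta^2|u|$, the first term integrates to $O(\delta^2)$. This is the cancellation of the order $\epsilon^{3/5}$. We next control the tails of the other terms.

For $-2/\delta\le u\le-1$, every state with $x\le0$ lies on the arc in (iv), and the remaining states are rare by (i). Thus $|H_u|$ and $|G_\delta|=|ub_\delta\tilde\rho|$ have conditional means $O(|u|^{-\infty})$. For $u\le-2/\delta$, the integrand in Eq. (14) is $V_\delta\Theta'$, which vanishes unless $x>0$. By the same bounds, the whole region $u\le-1/\delta$ contributes $O(\delta^\infty)$.

For $u\ge1$ and $j=1,2$, we have $|\partial_u^jV_\delta^{-1}|\le j!\,u^{-j}V_\delta^{-1}$, so $|\partial_u^j\Phi_\delta|\le Cu^{-j}$. Equation (8) also gives

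$$u|b_\delta|/V_0\le C\sqrt u\,\log2u+C\delta\ell^2u.\tag{16}$$

For $1\le u\le\delta^{-3/2}$, the ratio $V_\delta/V_0-1$ is therefore $O(\delta\sqrt u\log2u)$, which is uniformly small. Each $u$-derivative of this ratio gains a factor $O(1/u)$. Hence, in this range,

$$|\partial_u^j(\Phi_\delta-\Phi_0)|\le C\delta\,u^{1/2-j}\log2u,\qquad j=0,1,2.\tag{17}$$

For $u\ge2$, we have $e_\delta=\frac12\partial_u^2\Phi_\delta$, and $|h_\theta|\le Cu^{-2}/V_0$ by Eq. (11). Combining these bounds gives, for $U\ge2$,

$$\int_{u\ge U}|G_\delta|\,d\nu_\delta\le C\big(U^{-1/2}\log U+\delta^{1/2}+\delta\ell^3\big).\tag{18}$$

Finally, both $h$ and $\frac12h_{uu}=q-f_0-e_0-V_0h_\theta$ are $O(u^{-2})$, so $h_u=O(u^{-2})$. Thus $H_u=O(1/u)$ for $u\ge2$, and the drift term $\omega H_u$ integrates to $O(\delta^2\ell)$.

On bounded sets, $G_\delta$ converges uniformly to the continuous function
$$G=\mathcal L_0\Psi'+ub\tilde\rho+t_*f_0^2,\qquad \Psi'=\lim_{\delta\to0}(\Psi_\delta-\Psi_0)/\delta.$$
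By (ii) and the tail bounds, the integral in Eq. (14) equals $\delta\iint G\rho+o(\delta)$.

To *evaluate the limit*, insert a smooth cutoff $\zeta(u/U)$ that equals one for $|u|\le U$ and zero for $|u|\ge2U$. The function $\Psi'$ is periodic, so Eq. (9) gives $\iint\mathcal L_0(\zeta\Psi')\rho=0$. By Eq. (17), the term $\mathcal L_0\Psi'$ then contributes $O(U^{-1/2}\log U)$. Since $\rho\tilde\rho$ is even in $\theta$, the term proportional to $\kappa$ in Eq. (8) drops out. We are left with

$$\iint G\rho=-t_*\lim_{U\to\infty}\int\zeta\left[2u\int_0^{\pi/2}\sin\theta\cos\theta\,\rho\tilde\rho\,d\theta-f_0^2\right]du.\tag{19}$$

Let $\mathcal W=\tilde\rho\rho_u-\rho\tilde\rho_u$. Equation (9) and its mirror image imply

$$\partial_\theta\big(\cos^2\theta\,V_0\rho\tilde\rho\big)=-2u\sin\theta\cos\theta\,\rho\tilde\rho+\tfrac12\cos^2\theta\;\partial_u\mathcal W.$$

The bracket in Eq. (19) is therefore $q^2-f_0^2+\frac12\partial_u\int_0^{\pi/2}\cos^2\theta\,\mathcal W\,d\theta$.

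Move the last derivative onto the cutoff. The contribution from $u<0$ vanishes in the limit by (iv). For $u>0$, write $\mathcal W=(\tilde JJ_u-J\tilde J_u)/V_0^2$ with $\tilde J=V_0\tilde\rho$, and use $\cos^2\theta\le V_0$. Equation (11) and the Cauchy–Schwarz inequality bound this contribution by $CU^{-1/2}$. Equation (13) now gives $\iint G\rho=\mathcal Ct_*$. Since $\delta^4p(0)=(a\sigma)^{3/5}P(y_c)\epsilon^{4/5}[1+O(\epsilon)]$, this proves Eq. (4).

For *the ideal quadratic oscillator*, $w=s^2$ and $G_\delta=0$. Every contribution to the integral in Eq. (14) is then $O(\delta^2)$, except possibly that of $\omega\chi\,\partial_u\Phi_0$. We have
$$\partial_u\Phi_0=\frac{\sin2\pi\Phi_0}{4\pi u}=V_0\,\partial_\theta\phi,\qquad \phi=-\frac{\cos2\pi\Phi_0}{8\pi u^{3/2}}.$$
Itô's formula for the bounded function $\omega\chi\phi$ replaces that term by $-(\frac12\partial_u^2+\omega\partial_u)(\omega\chi\phi)$, whose integral is $O(\delta^2)$. Hence $R_{\rm eq}-R_{s_0}=O(\delta^5)=O(\epsilon)$, which completes the proof. ∎

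In this letter, we have obtained the exact order and coefficient of the slow noise correction for every oscillator in the class (H) with $t_*\ne0$. Moreno-Bote and Parga [2] derived the adiabatic term. The earlier expansions that we know of are formal and give linear corrections. Besides Ref. [3], these are the calculation of Brunel and Latham [6] for the ideal quadratic oscillator and that of Moreno-Bote et al. [7] for the LIF with additional white noise. Both hold the noise intensity fixed, so the variance of the slow input vanishes in the limit. Our result concerns slow input that keeps crossing the onset. It shows that the theta model, although it is the normal form at the onset, misses the leading correction of a generic member of its own class.

Several of our tools are borrowed. Equation (14) is an instance of the perturbed test function method [8]. The relation between Riccati equations and random Schrödinger operators, and the Gaussian averaging of Feynman–Kac formulas, come from the theory of disordered systems [9]. Section S3 uses Weyl's limit-point argument and the invariance of Cauchy laws under quadratic dynamics [10]. Section S4 uses the Gaussian integration by parts of Malliavin and Bismut.

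The theorem does not cover the LIF, whose drift is smallest at threshold, or resets above $x_*$, which make the frozen oscillator bistable. It is also purely asymptotic. The new term exceeds a linear one only by a factor of order $\epsilon^{-1/5}$, so both may matter at physiological timescales. The proof uses the drift mainly through Eq. (6), and we therefore expect the same law for other phase oscillators that start firing through a saddle-node bifurcation.

## Supplemental Material

We twice use an elementary estimate. Suppose that $|\psi''|\le M|\psi|$ on $[0,r_0]$, where $r_0=c_1(1+M)^{-1/2}$ and $c_1$ is a small absolute constant. Then $\psi$ differs from its tangent at $0$ by at most $c_1^2(|\psi(0)|+r_0|\psi'(0)|)$. Consequently,

$$\int_{r_0/2}^{r_0}|\psi|^2\,dr\ge c\,r_0^3\big(|\psi(0)|^2+|\psi'(0)|^2\big).\tag{S1}$$

### S1. Rare states

Suppose that $x_r$ is finite. In the original time, convexity gives
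$$\frac d{dt}(x_r-x)_+\le-c\,(x_r-x)_++|I|.$$
All moments of $(x_r-x)_+$ are therefore bounded uniformly in time and in $\delta$.

Below $x_r$, the original velocity is at least $F(x_r)/2$ whenever $I\ge-F(x_r)/2$. If $x<x_r$ and $u\ge-2/\delta$ at the rescaled time $t$, then one of two things has happened. Either $u$ changed by at least $c\delta^{-2}$ during $[t-1,t]$, or $x_r-x\ge c/\delta$ at time $t-1$. Both have probability $O(\delta^\infty)$.

For the second bound in (i), we may assume that $A$ is large. Given $u_t=u$, the input leaves $[2u,u/2]$ during $[t-1,t]$ with probability at most $Ce^{-cu^2}$. Consider the event that it stays in this range and that $x(t)>0$. Negative input prevents upward crossings of zero, so $x$ remains in $(0,x_{th})$ throughout the interval.

Write $X=x/\delta$ and $F_\delta(X)=\delta^{-2}F(\delta X)$, so that $\dot X=F_\delta(X)+u$. On $[t-1,t-\frac12]$ we must have
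$$A/4\le F_\delta(X)\le4|u|.$$
Indeed, below this range $X\le C\sqrt A$ and $\dot X\le-A/4$. Above it, $\dot X\ge F_\delta/2$ and $\delta|s|\le CA^{-1/2}$. In either case, zero or the threshold would be reached within a time $CA^{-1/2}<1/2$. Within the range, convexity gives $F_\delta'(X)\ge c\sqrt A$.

Now condition on the input outside $(t-1,t)$. The remaining Gaussian bridge equals $\xi g$ plus an independent path, where $\xi$ is its standardized midpoint. The function $g$ is nonnegative, and $g\ge c$ on $[t-\frac34,t-\frac14]$.

If two values $\xi_1<\xi_2$ both produce our event, the corresponding solutions satisfy, at time $t-\frac12$,
$$c\,(\xi_2-\xi_1)\,e^{c\sqrt A}\le X_2-X_1\le C|u|/\sqrt A.$$
The admissible values of $\xi$ thus lie in an interval of length $C|u|e^{-c\sqrt A}$. This proves (i).

### S2. The limiting density

Apply Itô's formula to a smooth periodic function with compact support in $u$. By Eqs. (7) and (8) and fact (i), every limit point of $\nu_\delta$ solves Eq. (9) weakly and has Lebesgue marginal.

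Hörmander's theorem [11] states that weak solutions of $(\mathsf X_1^2+\mathsf X_0+\mathsf c)\rho=0$, with smooth coefficients, are smooth if the vector fields $\mathsf X_0,\mathsf X_1$ and their brackets span the tangent space everywhere. Here $\partial_u$, $V_0\partial_\theta$ and their bracket $\sin^2\theta\,\partial_\theta$ do so.

For uniqueness, take two solutions, form the corresponding functions $S_1,S_2$, and let $D=S_1-S_2$. This function is bounded and periodic, and $\mathcal L_0D$ depends only on $u$. Drive two phases of the theta model with the same Brownian input. Then $D(\theta_t,u_t)-D(\theta_t',u_t)$ is a bounded martingale.

Stopping when $u_t$ leaves an interval shows that $\max_\theta D-\min_\theta D$ is convex in $u$. Being bounded, it equals a constant $d$. Start from a maximizing pair at $u=0$. The martingale is at most $d$ and has mean $d$, so it equals $d$ almost surely.

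The input $u\equiv0$ brings all phases together at $\pi/2$ modulo $\pi$. Brownian motion stays arbitrarily close to this input, for any finite time, with positive probability. Hence $d=0$, and the two solutions coincide. This proves (ii).

### S3. The event flux

*A complex solution.* Let $\mathbb H$ be the open upper half-plane. For $z\in\mathbb H$, $\beta\in\mathbb H\cup(0,\infty)$ and $L\ge1$, take a nonzero solution of
$$\psi''+\beta\,[z+B(r)]\,\psi=0,\qquad \psi(L)=0.\tag{S2}$$
Multiplying by $\bar\psi/\beta$ and integrating gives ${\rm Im}[\psi'(0)\bar\psi(0)/\beta]\ge{\rm Im}\,z\int_0^L|\psi|^2$. We may therefore set $\psi(0)=1$ and $m_L=\psi'(0)$. With $M=\max_{[0,1]}|\beta(z+B)|$, Eq. (S1) yields

$${\rm Im}\frac{m_L}\beta\ \ge\ {\rm Im}\,z\int_0^L|\psi|^2\,dr\ \ge\ c\,{\rm Im}\,z\;\frac{1+|m_L|^2}{(1+M)^{3/2}}.\tag{S3}$$

Thus $|m_L|$ and $\int_0^L|\psi|^2$ are bounded by an integrable random variable, uniformly in $L$ and locally uniformly in $(\beta,z)$.

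Let $\varphi$ solve the same differential equation with $\varphi(0)=0$ and $\varphi'(0)=1$. For $L',L''\ge L$, the corresponding solutions differ by $(m_{L'}-m_{L''})\varphi$. Hence $m_L$ converges if $\varphi\notin L^2$.

Suppose instead that $\varphi\in L^2$. Test its equation against $g^2\bar\varphi$, where $g=(1-r/L)_+$. Since $B(r)=O(r)$ at infinity, this gives $\|g\varphi'\|_2=O(\sqrt L)$. Dividing the same identity by $\beta$ and taking imaginary parts gives ${\rm Im}\,z\,\|g\varphi\|_2^2\le O(L^{-1/2})$, a contradiction.

By Dini's theorem, the convergence $m_L\to m$ is locally uniform. Therefore $W(\beta,z)=\mathbb Em$ is holomorphic on $\mathbb H^2$ and continuous up to $\beta>0$.

*Relation to the flux.* Set $\beta=1$. Under the substitution $X=-\cot\theta$, the Cauchy law with complex parameter $m$ has mean density
$$\Pi_z(\theta)=\frac1\pi\,\mathbb E\,\frac{{\rm Im}\,m}{|\cos\theta+m\sin\theta|^2}.$$
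The fraction is at most $(1+|m|^2)/{\rm Im}\,m$, so $\Pi_z$ is continuous in $\theta$ by Eq. (S3). With $Y=(m-i)/(m+i)$, its Fourier coefficients are $\int_0^\pi e^{2in\theta}\Pi_z\,d\theta=\mathbb EY^n$ for $n\ge0$. They are bounded and holomorphic in $z$.

Let $u_t$ be two-sided Brownian motion, stationary under Lebesgue measure. Construct $m_t$ from $z_t=u_t+i\gamma$ and $B(r)=u_{t-r}-u_t$. Then $(m_t,u_t)$ is stationary and $\dot m=m^2+z_t$. Equivalently,
$$\frac d{dt}Y^n=in\Big[(1+z_t)Y^n+\tfrac12(1-z_t)(Y^{n+1}+Y^{n-1})\Big].$$
At $\gamma=0$, this is the action of $V_0\partial_\theta$ on $e^{2in\theta}$.

Apply Itô's formula to $Y^n$ times a test function of $u$. It follows that every limit point of $\Pi_{u+i\gamma}(\theta)\,d\theta\,du$, as $\gamma\downarrow0$, solves Eq. (9). By (ii), the limit is $\rho$. Bounded harmonic functions are Poisson integrals of their boundary values, so for almost every $\theta$,
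$$\Pi_{u+i\gamma}(\theta)=\frac1\pi\int\frac{\gamma\,\rho(\theta,u')\,du'}{(u-u')^2+\gamma^2}.$$
The part with $|u-u'|>1$ is at most $2\gamma\max_\theta\Pi_{u+i}$, and the remaining part is continuous in $\theta$. Letting first $\theta\to0$ and then $\gamma\to0$, we obtain
$$q(u)=\pi^{-1}\,{\rm Im}\,W(1,u+i0).\tag{S4}$$

*Evaluation.* We use Itô's excursion measure $\mathsf n$ for Brownian motion with generator $d^2/dr^2$ [12]. It is normalized by $\mathsf n(\max>r)=1/r$. Durations have density $1/(2\sqrt\pi\,t^{3/2})$, and an excursion of duration $t$ is distributed as $\sqrt{2t}\,\mathbf e(\cdot/t)$. After first reaching $r$, the path is a Brownian motion stopped at zero.

At $\beta=i$, Eq. (S2) reads $\psi''=Q\psi$, where $Q=-i(z+B)$ has positive real part. By the Feynman–Kac formula, $\psi(r)$ is the mean of $e^{-\int Q}$ over paths from $r$, restricted to those that hit $0$ before $L$. Form $[\psi(r)-1]/r$, let $r\downarrow0$, and then let $L\to\infty$. This gives
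$$m=\mathsf n\big(e^{-\int Q}-1\big).$$
The limits, and the subsequent average over $B$, are justified by $\mathsf n(\max>L)=1/L$ and the integrable bound $\min(2,\int|Q|)$.

Along a fixed excursion of duration $t$, the integral of $B$ is Gaussian with variance $2t^{5/2}Z$. Therefore
$$W(i,z)=\int_0^\infty\frac{e^{izt}\mathcal M(-t^{5/2})-1}{2\sqrt\pi\,t^{3/2}}\,dt.$$

Brownian scaling in Eq. (S2) gives $W(\lambda^5\beta,z/\lambda)=\lambda^2W(\beta,z)$ for $\lambda>0$. By the identity theorem, this persists as $\lambda$ is rotated, as long as both arguments remain in $\mathbb H$. Take $\lambda=e^{i\pi/10}$ and $\arg z>\pi/10$, and let $\beta\to1$. Substituting $\tau=e^{2\pi i/5}t$, we find
$$W(1,z)=\int_0^{e^{2\pi i/5}\infty}\frac{e^{z\tau}\mathcal M(\tau^{5/2})-1}{2\sqrt\pi\,\tau^{3/2}}\,d\tau.$$

The contour can be rotated to the imaginary axis, and the formula then extends analytically to all $z\in\mathbb H$. The same integral with $\mathcal M\equiv1$ equals $i\sqrt z$. Subtracting it and using Eq. (S4) proves (iii).

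### S4. Bounds on the limiting density

*Derivatives.* Run the theta model from $(\theta,u)$ for a time $t=(1+|u|)^{-1/2}$. Since $\mathcal L_0S=q$ and $|S-\theta/\pi|\le1$,
$$S(\theta,u)=\mathbb ES(\theta_t,u_t)-\mathbb E\int_0^tq(u_r)\,dr.$$
The last term is finite by Eq. (10) and does not depend on $\theta$.

Write the input as $\xi g$ plus an independent path, where $g(r)=\min(r,t-r)/\sqrt t$ and $\xi$ is standard normal. Let $\psi''=-u_r\psi$, with $\psi(0)=\sin\theta$ and $\psi'(0)=\cos\theta$. Then $\theta_r$ is the angle of the vector $(\psi',\psi)$. Differentiating Wronskians gives
$$\partial_\xi\theta_t=\Lambda\,\partial_\theta\theta_t,\qquad \Lambda=\int_0^tg\,\psi^2\,dr.$$

Because $u_t$ does not depend on $\xi$, Gaussian integration by parts gives, for a weight $\Omega$,
$$\partial_\theta\,\mathbb E[S(\theta_t,u_t)\,\Omega]=\mathbb E\Big[S(\theta_t,u_t)\big\{\partial_\theta\Omega+(\xi-\partial_\xi)(\Omega/\Lambda)\big\}\Big].$$

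With $M=\max_{[0,t]}|u_r|$, Eq. (S1) implies $\Lambda\ge c(1+M)^{-2}$. Each fixed derivative of $\psi$ in $(\theta,\xi)$ is at most $Ce^{Ct\sqrt M}$, which has bounded moments of every order. These bounds justify the integration by parts. Applying it twice, starting from $\Omega=1$, we obtain

$$|S_\theta|+|S_{\theta\theta}|\le C(1+|u|)^C\,\big[\mathbb ES(\theta_t,u_t)^2\big]^{1/2}.\tag{S5}$$

In particular, these derivatives grow at most polynomially.

*Negative input.* Facts (i) and (ii) imply $S(\pi/2,u)=\int_{\pi/2}^\pi\rho\,d\theta=O(|u|^{-\infty})$. Outside an event of probability $Ce^{-cu^2}$, the input remains in $[2u,u/2]$ up to time $t$. For large $|u|$, we then have $V_0\ge1/2$ on $[-|u|^{-3/4},0]$, and the interval $[0,\pi/2]$ is invariant.

A phase that starts on the arc in (iv) therefore ends in $[0,\pi/2]$, where $0\le S\le S(\pi/2,u_t)$. By Eq. (S5), $S_\theta$ and $S_{\theta\theta}$ are $O(|u|^{-\infty})$ on the arc. So are $S$ and $q=S_\theta(0,u)$.

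The identities $\frac12S_{uu}=q-V_0S_\theta$ and $\frac12\tilde\rho_{uu}=-(V_0\tilde\rho)_\theta$ transfer both the polynomial bounds and the decay to the second $u$-derivatives. Interpolation on $[u,u+1]$ transfers them to the first.

*Positive input.* Put $K=J-f_0$ and $\varrho=\sin^2\theta/V_0\in[0,1/u]$. Equation (9) becomes
$$V_0K_\theta=\tfrac12K_{uu}-\varrho K_u+\varrho^2K+O(u^{-3/2}).\tag{S6}$$

For large $U$, consider the rectangle $0\le\theta\le\pi$, $|u-U|\le U/2$. Use $r=\int_0^\theta d\theta'/V_0(\theta',U)\le\pi/\sqrt U$ as a time variable. Equation (S6) is then uniformly parabolic with bounded coefficients. Its initial value $q-f_0$ is $O(U^{-2})$, and its lateral values are $O(U^n)$ for some $n$. The maximum principle gives
$$|K|\le Ce^{Cr}\big[U^{-2}+rU^{-3/2}+U^ne^{-U/2}\cosh(u-U)\big].$$
At $u=U$, this is the first bound in Eq. (11).

Finally, let $\zeta$ be a cutoff on the scale $U$ that equals one on $[U,2U]$ and vanishes outside $[U/2,4U]$. Multiply $K_\theta=\frac12[(K+f_0)/V_0]_{uu}$ by $\zeta^2K$ and integrate over both variables. The left side vanishes by periodicity. Integration by parts and Young's inequality give
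$$\iint\frac{\zeta^2K_u^2}{V_0}\le C\int_{U/2}^{4U}\!\!\int_0^\pi\frac{U^{-2}K^2+U^{-3/2}|K|}{V_0}\,d\theta\,du\le CU^{-3}.$$
The corresponding integral of $(f_0')^2/V_0$ is $O(U^{-1/2})$. This proves the second bound in Eq. (11) and completes the proof of (iv).
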